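# The Complexity of Entropy-Annealed Actor-Critic for Bi-Level Reinforcement Learning Is $\exp(\Theta(\epsilon^{-1/2}))$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-loop actor-critic method of Zeng, Bhatt, Ganesh and Koppel (2026) for bi-level reinforcement learning. The method follows the lower-level solution by softmax policy gradient while an entropy weight decays. Its $\widetilde O(\epsilon^{-10})$ sample complexity is derived under a Polyak–Łojasiewicz (PL) condition and a Hessian condition on the softmax parameters. We show that without these two conditions its complexity under the best tuning is $\exp(\Theta(\epsilon^{-1/2}))$. The lower bound uses two states, two actions and a convex bi-level objective of one variable. It allows adaptive schedules, inner loops and noise-free gradients. Logarithmic decay of the entropy weight attains the bound on every finite MDP with a faithful regularization. Under polynomial decay, the method can stay away from all stationary points forever on a problem with one state.

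| | Objective | Condition on the lower level | Sample complexity |
|---|---|---|---|
| Zeng et al. (2026) | Regularized | PL, invertible Hessian | $\widetilde O(\epsilon^{-3})$ |
| Saxena et al. (2026) | Regularized | PL, bounded $\log\pi$ | $\widetilde O(\epsilon^{-2})$ |
| Gaur et al. (2026) | Regularized | Large fixed weight | $\widetilde O(\epsilon^{-2})$ |
| Zeng et al. (2026) | Original | PL, invertible Hessian | $\widetilde O(\epsilon^{-10})$ |
| **This work, best schedule** | **Original** | **None of these** | $\exp(\Theta(\epsilon^{-1/2}))$ |
| **This work, polynomial decay** | **Original** | **None of these** | **Can be infinite** |

*Table 1: Samples needed for squared gradient norm $\epsilon$. The last three rows concern the same algorithm.*

## 1 INTRODUCTION

We study bi-level reinforcement learning (RL), in which a leader chooses a reward and is evaluated at the policy that is optimal for it. Zeng et al. (2026) solve this problem in a single loop. A softmax actor follows the moving optimal policy, entropy regularization keeps the actor's problem well conditioned, and the regularization weight $\tau$ is lowered to remove the bias.

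Their analysis assumes a PL constant proportional to $\tau$, and justifies this by a fixed floor on all action probabilities. However, the regularized optimal policy gives a suboptimal action probability $e^{-\Theta(1/\tau)}$. The floor could be a convenience of the proof. With a fixed reward, an actor loses nothing by making a bad action rare. We ask whether a polynomial guarantee survives without the floor, under some tuning of the five step sizes and weights.

It does not. The leader changes the reward, so a rare action can become optimal. A weakly regularized softmax actor responds to the *sum* of past rewards, and needs about as long to unlearn a preference as it spent acquiring it. While the leader waits for one state to be relearned, the actor deepens its preference in another. Two states can pass this delay back and forth and double it each time.

**Main Contributions**

- We prove a lower bound of $\exp(\Omega(\epsilon^{-1/2}))$ iterations on an MDP of constant size and horizon (Theorem 1). The schedule may depend on the instance and on all past samples. On the same instance, a noise-free nested loop needs only $O(\epsilon^{-5/2})$ iterations if it resets the actors (Proposition 1). Warm starting is therefore exponentially slower than restarting.
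- We prove a matching upper bound, with $\tau_k$ of order $1/\log k$, that needs no PL condition, Hessian condition or probability floor (Theorem 2). At a fixed weight it carries a factor $e^{O(1/\tau)}$, which Theorem 1 shows to be necessary.
- We construct a one-state problem with no regularization bias on which the algorithm never approaches a stationary point (Theorem 3). The result covers the schedule proposed by Zeng et al. for the unregularized problem.

### 1.1 Related Work

The algorithm builds on the penalty method of Kwon et al. (2023), which Shen et al. (2024) developed for RL. The best rates we know of in the literature on bi-level RL are $\widetilde O(\epsilon^{-2})$ at a fixed weight. Saxena et al. (2026) obtain this, up to approximation errors, under a lower-level PL condition and bounded log-probabilities. Gaur et al. (2026) show that PL can fail for smooth policy classes, and obtain the rate with KL-proximal actor steps and a sufficiently large weight. Recent oracle lower bounds for bi-level optimization concern strongly convex lower levels and are polynomial (Gu et al., 2026; Pan and Yang, 2026).

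The closest earlier work is Laroche and Tachet des Combes (2022). They identify the slow unlearning of unregularized policy gradient, and show that it compounds geometrically along a chain of states. Our lower bound starts from their observation. Li et al. (2021) prove an exponential lower bound for softmax policy gradient on large MDPs with long horizons. In both works the hardness grows with the MDP. Here the dynamics are fixed, the hardness grows with the accuracy, and it persists under sampling, adaptive steps and every non-increasing entropy schedule.

Geometrically growing delays go back to Shapley's (1964) example for fictitious play. Sequential gates resemble the chains of Carmon et al. (2020), and the role of logarithmic decay parallels simulated annealing (Hajek, 1988). Exponentials of logits and the conservation of their sum are standard tools for gradient bandits; see Lattimore (2026) and the references there.

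## 2 FORMULATION

Consider a finite MDP $(\mathcal S,\mathcal A,\mathcal P,r_x,\gamma)$ with initial distribution $\rho$. The reward $r_x(s,a)\in[0,1]$ depends on the leader's variable $x\in\mathbb R^d$. Let $d^\pi$ be the discounted visitation distribution, and for $\tau\in[0,1]$ define

$$V_\tau^{x,\pi}(s)=\mathbb E\Big[\sum_{k\ge0}\gamma^k\big(r_x(s_k,a_k)-\tau\log\pi(a_k|s_k)\big)\,\Big|\,s_0=s\Big],\qquad J_\tau(x,\pi)=(1-\gamma)\,\mathbb E_{s\sim\rho}V_\tau^{x,\pi}(s).$$

Values lie in $[0,B_V]$, where $B_V=(1+\log|\mathcal A|)/(1-\gamma)$. For $\tau>0$, let $\pi_\tau^\star(x)$ maximize $J_\tau(x,\cdot)$. Let $\pi^\star(x)$ be the maximizer of $J_0(x,\cdot)$ with the largest discounted entropy. For an upper-level objective $f$, the original and regularized bi-level objectives are

$$\Phi(x)=f(x,\pi^\star(x)),\qquad \Phi_\tau(x)=f(x,\pi^\star_\tau(x)).$$

The goal is an iterate with $\mathbb E\|\nabla\Phi(x_k)\|^2\le\epsilon$.

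## 3 ALGORITHM AND SCHEDULES

The algorithm keeps a plain actor $\pi_k$ and a penalized actor $\pi_k^{\mathcal L}$. Both are tabular softmax policies, with parameters starting at $\theta_0=\theta_0^{\mathcal L}=0$. Each has a critic in $[0,B_V]^{\mathcal S}$.

At iteration $k$ it samples $s_k\sim d^{\pi_k}$, $a_k\sim\pi_k(\cdot|s_k)$ and $s_k'\sim\mathcal P(\cdot|s_k,a_k)$, and sets

$$R_k=r_{x_k}(s_k,a_k)-\tau_k\log\pi_k(a_k|s_k)+\gamma\hat V_k(s_k').$$

It generates $\bar s_k,\bar a_k,\bar R_k$ independently from the penalized actor and its critic. It then updates

$$
\begin{aligned}
x_{k+1}&=x_k-\zeta_k\Big(\widetilde\nabla_xf(x_k,\pi_k^{\mathcal L})+\tfrac1{w_k}\big(\nabla_xr_{x_k}(s_k,a_k)-\nabla_xr_{x_k}(\bar s_k,\bar a_k)\big)\Big),\\
\theta_{k+1}&=\theta_k+\alpha_kR_k\nabla_\theta\log\pi_k(a_k|s_k),\\
\theta^{\mathcal L}_{k+1}&=\theta_k^{\mathcal L}+\alpha_k\big(\bar R_k\nabla_\theta\log\pi_k^{\mathcal L}(\bar a_k|\bar s_k)-w_k\widetilde\nabla_\theta f(x_k,\pi_k^{\mathcal L})\big),\\
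\hat V_{k+1}&=\Pi_{[0,B_V]}\big(\hat V_k+\beta_k(R_k-\hat V_k(s_k))\mathbf 1_{s_k}\big),
\end{aligned}\tag{1}
$$

and updates the second critic in the same way. This is Algorithm 1 of Zeng et al. under the sampling model of their proofs. With one state, that model coincides with Markovian sampling.

A schedule is **$\epsilon$-admissible** if its values at iteration $k$ are determined by the instance and the samples before iteration $k$, and

$$
\begin{gathered}
0\le\alpha_k\le\max\{(k+1)^{-1/2},\epsilon\},\qquad \sum_{i\le k}\zeta_i\le\sum_{i\le k}\alpha_i,\\
0\le\zeta_k\le w_k,\qquad 0<w_k\le1,\qquad 1\ge\tau_0\ge\tau_1\ge\dots\ge0.
\end{gathered}\tag{2}
$$

The critic step is unrestricted. Both schedules of Zeng et al. satisfy (2). Setting $\zeta_k=0$ on chosen iterations gives warm-started inner loops with arbitrary stopping rules.

## 4 COMPLEXITY ANALYSIS

We first state the assumptions.

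**Assumption 1.** $\rho(s)\ge\rho_{\min}>0$ for all $s$.

**Assumption 2.** We have $f\ge0$ and $f(x_0,\cdot)\le L$. The stochastic gradients of $f$ in $(x,\pi)$ are unbiased, bounded by $L$ and $L$-Lipschitz. The reward and its first two derivatives are $L$-Lipschitz in $x$.

**Assumption 3 (Faithful Regularization).** $\Phi$ is differentiable, and $\|\nabla\Phi_\tau(x)-\nabla\Phi(x)\|\le L\tau$ for all $x$ and $\tau\in(0,1]$.

The first two correspond to Assumptions 1, 3 and 4 of Zeng et al. The third is the conclusion of their Lemma 12. It rules out the separate difficulty that $\Phi$ may be discontinuous.

We omit their Assumption 2 (invertible Hessian) and Assumption 5 (PL), so our results do not contradict their theorems. Read for all $\theta$, neither condition holds for a tabular softmax policy. The Hessian vanishes along a common shift of the logits, and the gradient tends to zero near every deterministic policy.

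**Theorem 1.** *There are absolute constants $L,c,\epsilon_0>0$ with the following property. For each $\epsilon\le\epsilon_0$ there is an instance satisfying Assumptions 1–3, with $|\mathcal S|=|\mathcal A|=2$, $\gamma=\rho_{\min}=\frac12$ and $d=1$, on which every $\epsilon$-admissible schedule gives*

$$\mathbb P\Big(|\Phi'(x_k)|^2=4\epsilon\ \text{ for all }k\le e^{c/\sqrt\epsilon}\Big)\ge\tfrac12 .$$

*On this instance $\Phi$ is convex, and $\Phi_\tau=\Phi$ for all $\tau\le2\sqrt\epsilon$.*

**Remark 1.** The proof also applies when updates are averaged over minibatches or replaced by their expectations, so removing the noise does not help. It uses only two facts about the leader. Its steps have length at most one, and where the reward is locally constant they equal $-\zeta_k\nabla_xf$ evaluated at one designated actor. It therefore covers implicit-differentiation leaders with these properties as well.

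**Proposition 1.** *On the instance of Theorem 1, the noise-free algorithm with a suitable $\epsilon$-admissible schedule reaches $|\Phi'(x_k)|^2\le\epsilon$ in $O(\epsilon^{-5/2})$ iterations, provided both actors are reset to zero after each leader step.*

The next theorem shows that the exponent in Theorem 1 has the right order.

**Theorem 2.** *Let Assumptions 1–2 hold, let $\tau_k\in(0,1]$ be deterministic and non-increasing, and take*

$$\zeta_k=(k+1)^{-9/10},\quad\alpha_k=(k+1)^{-1/2},\quad\beta_k=(k+1)^{-1/3},\quad w_k=(k+1)^{-1/10}.$$

*There is a constant $C_\star$, depending only on $|\mathcal S|,|\mathcal A|,\gamma,\rho_{\min},L$, such that for all $K\ge2$*

$$\min_{K/2\le k<K}\mathbb E\|\nabla\Phi_{\tau_k}(x_k)\|^2\le e^{C_\star/\tau_K}K^{-1/20}.\tag{3}$$

*If Assumption 3 also holds and $\tau_k=\min\{1,40C_\star/\log(k+2)\}$, then*

$$\min_{k<K}\mathbb E\|\nabla\Phi(x_k)\|^2=O(1/\log^2K).$$

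This schedule is admissible for every $\epsilon$. Theorems 1 and 2 thus give worst-case complexity $\exp(\Theta(\epsilon^{-1/2}))$ under the best admissible tuning.

They also settle the dependence on a fixed weight $\tau$. Taking $\epsilon=\tau^2/4$ in Theorem 1 shows that any guarantee $C(\tau)k^{-a}$ for $\Phi_\tau$ under (2), with $a>0$ fixed, must have $C(\tau)\ge e^{\Omega(1/\tau)}$.

With power-law steps, faster decay can prevent convergence altogether.

**Theorem 3.** *For each $\kappa\in(0,1)$ there is a problem with one state, two actions and $d=2$, in which $\Phi$ is convex and $\Phi_\tau=\Phi$ for all $\tau\in(0,1]$, with the following property. Let*

$$\zeta_k=\frac{\zeta_0}{(k+1)^{c_\zeta}},\qquad\alpha_k=\frac{\alpha_0}{(k+1)^{c_\alpha}},\qquad w_k=\frac{w_0}{(k+1)^{c_w}},$$

*where $\zeta_0,\alpha_0,w_0\in(0,1]$, $c_\alpha,c_w>0$ and $c_\alpha+c_w<c_\zeta<1$. Let $\beta_k$ be arbitrary, and let the deterministic weights $\tau_k\in[0,1]$ satisfy*

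$$\limsup_{k\to\infty}\ \tau_k\log(\alpha_k/\zeta_k)<\kappa.\tag{4}$$

*Then for $x_0=(X,0)$ with $X$ sufficiently large, Assumptions 1–3 hold and*

$$\mathbb P\big(\|\nabla\Phi(x_k)\|\ge1\text{ for all }k\big)\ge0.99.$$

Every polynomially decaying $\tau_k$ satisfies (4). The exponents $(c_\zeta,c_\alpha,c_w)=(\frac9{10},\frac12,\frac3{20})$ of Zeng et al. are covered, as are those of Theorem 2.

## 5 HARD INSTANCES

Both instances have actions $\pm1$, discount $\frac12$, uniform $\rho$, uniform transitions and exact gradients of $f$. The rewards are

$$r_x(s,\pm1)=\tfrac12(1\pm\Delta_s(x)),\qquad|\Delta_s|\le1.$$

We describe a policy in state $s$ by

$$p=\pi(+1|s),\qquad z=\log\frac p{1-p},\qquad y=\psi(z):=|\mathcal S|\,(z+\sinh z).$$

The regularized optimum has $z=\Delta_s/\tau$. Lemma 1 shows that the mean increment of $y$ is about $\alpha_k(\Delta_s-\tau_kz)$. So $y$ accumulates past reward gaps, and entropy has little effect until $|y|$ is exponential in $|\Delta_s|/\tau$.

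**Gates (Theorem 1).** There are two states, so $\Delta$ and $y$ are vectors in $\mathbb R^2$. Put $\delta=2\sqrt\epsilon$, $N=\lceil1/\delta\rceil$ and $x_0=-D/\delta$, where $D$ is a large absolute constant. Let $u_j=(\cos\frac{j\pi}2,\sin\frac{j\pi}2)$ and

$$\Delta^{-1}=(-1,-1),\qquad\Delta^0=\delta(u_0+u_{-1}),\qquad\Delta^j=\tfrac14u_j+u_{j-1}\quad(1\le j\le N).$$

Set $\Delta(x)=\Delta^j$ on the plateau $[20j-5,20j+5]$, and keep $\Delta$ constant beyond the first and last plateaus. Between plateaus, interpolate along the segment $[\Delta^j,\Delta^{j+1}]$ with a fixed smooth step function of slope at most $\frac15$.

Fix three smooth functions:

- a convex $F_0$ with $F_0'=-1$ on $(-\infty,0]$ and $F_0=0$ on $[1,\infty)$;
- a bump $\phi\ge0$ supported in $[-4,4]$, with $\phi'=1$ on $[-1,1]$;
- a non-decreasing $h$ with $h=0$ on $(-\infty,3]$ and $h=1$ on $[4,\infty)$.

With $F(x)=\delta F_0(x-20N-5)$, define

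$$\chi_j(\pi)=h(\langle u_j,y\rangle)\,h(\langle u_{j-1},y\rangle),\qquad f(x,\pi)=F(x)+\delta\sum_{j=0}^N\phi(x-20j)\big(1-\chi_j(\pi)\big).$$

Each $\chi_j$ extends smoothly to deterministic policies, and Assumption 2 holds with an absolute constant.

On plateau $j\ge0$ the optimal policies do not depend on $x$. There $\chi_j(\pi^\star)=1$, and $\chi_j(\pi_\tau^\star)=1$ for $\tau\le\delta$ because $\psi(1)>4$. Hence $\Phi=F$, and $\Phi_\tau=F$ for $\tau\le\delta$. For $\tau>\delta$ we have $|\Phi_\tau'-\Phi'|\le\delta\|\phi'\|_\infty\le\tau\|\phi'\|_\infty$, which gives Assumption 3.

On the gate $G_j=[20j-1,20j+1]$, the leader's update is

$$x_{k+1}=x_k+\zeta_k\delta\,\chi_j(\pi_k^{\mathcal L}).\tag{5}$$

The leader therefore waits at each gate until the actor prefers the optimal action in both states.

**Loop (Theorem 3).** Let $H$ be even, smooth and convex, with $H=0$ on $[-1,1]$ and $H'=1$ on $[2,\infty)$. Put $F(x)=H(x^{(1)})+H(x^{(2)})$, so that $\|\nabla F\|\ge1$ outside $(-2,2)^2$. Set $\mu=(1-\kappa)/2$, $\ell=1+40/\mu$ and $P=(\ell+20,0)$.

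Choose a smooth embedded unit-speed curve $\Gamma:(-\infty,t^\star]\to\mathbb R^2$ with $\Gamma(t)=P-(t,0)$ for $t\le\ell+8$. After that it runs through the open upper half-plane, avoids $[-3,3]^2$, and ends with a vertical unit segment at $\Gamma(t^\star)=-P$. The curves $\Gamma$ and $-\Gamma$ meet only at $\pm P$.

Prolong the last segment slightly, and use arclength $t$ and signed normal distance $n$ as coordinates on the tube $\{t\le t^\star+3r_0,\ |n|\le3r_0\}$. Here $r_0<\frac14$ is small enough that the coordinates are valid and distort lengths by at most a factor of two.

On this tube, let $\Delta$ be a smooth non-increasing function of $t$ alone, with

$$\Delta=1\ \ (t\le2),\qquad\partial_t\Delta<0\ \ (3\le t\le4),\qquad\Delta=\kappa+\mu\ \ (5\le t\le\ell+5),\qquad\Delta=-1\ \ (t\ge\ell+6).$$

Extend $\Delta$ to an odd smooth function from $\mathbb R^2$ to $[-1,1]$ with bounded derivatives. This is possible for small $r_0$, since the tube then meets its reflection only near $\pm P$, where both prescribe $\Delta=\pm1$.

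Next we modify $F$ along the curve. On $\{t\le t^\star+r_0,\ |n|\le r_0\}$ put $f_+=\varphi(t)+\lambda(t)n^2$, with $\varphi$ and $\lambda\ge0$ smooth. We require $f_+=F$ for $t\le\ell+7$, and $f_+=\text{const}+10\|x+P\|^2$ for $|t-t^\star|\le r_0$.

Along the flow of $-\nabla f_+$, the value $|n|$ does not increase, and $\dot t$ is within a factor of four of $-\varphi'-\lambda'n^2$. Fix $\lambda$ with $\lambda'$ compactly supported in $(\ell+7,t^\star-r_0)$. Then take $-\varphi'$ positive on this interval and, apart from short transitions at its ends, so large that the flow crosses it in time at most one. This gives the following property.

> **(P)** A flow line of $-\nabla f_+$ starting from $\ell+5\le t\le\ell+6$, $|n|\le r_0/2$ keeps $|n|\le r_0/2$, and is within $r_0/8$ of $-P$ at all times from $4$ on.

Extend $f_+$ by a cutoff, so that $f_+-F$ is compactly supported in the part $t\ge\ell+7$ of the open tube. Let $f_-(x)=f_+(-x)$. Take a smooth $\chi$ with $\chi(y)+\chi(-y)=1$ and $\chi=1$ on $[1,\infty)$, and define

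$$f(x,\pi)=\chi(y)f_+(x)+\chi(-y)f_-(x)+\text{const},$$

where the constant makes $f\ge0$.

Wherever $f_\pm\ne F$ we have $\Delta=\mp1$, so the optimal policy for every $\tau\in[0,1]$ gives $f_\pm$ weight zero. Hence $\Phi_\tau=\Phi=F+\text{const}$, and Assumptions 1–3 hold. The instance is symmetric under $x\mapsto-x$ with the actions exchanged.

## 6 CONCLUSION & FUTURE WORK

Without a floor on action probabilities, the best worst-case rate of the annealed actor-critic method is of order $1/\log^2k$, and polynomial decay can fail to converge. These are bounds for a family of algorithms, not information-theoretic bounds for bi-level RL. Resetting the actor, raising $\tau$ again, and natural-gradient or unbounded actor steps all fall outside Theorem 1. We have not matched the constants in the exponents, nor shown that the threshold in (4) is sharp.

## A Notation and Technical Lemmas

We write $\mathbb E_k$ for expectation given the samples before iteration $k$, and $T_k=\sum_{i<k}\alpha_i$. Constants $C,c>0$ may change between lines. For Theorem 1 they are absolute and independent of $D$. For Theorem 2 they depend on the same quantities as $C_\star$. For Theorem 3 they may depend on the problem and the schedule, but not on $X$.

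We use Freedman's (1975) inequality in the following form. A martingale starting at zero, with increments bounded by $a$ and total conditional variance at most $v$, ever reaches absolute value $u$ with probability at most $2\exp(-u^2/(2v+2au))$.

Lemmas 1–3 concern one actor in one state $s$ of an instance from Section 5, under the schedules of the corresponding theorem. Let $e_k=|\mathcal S|\,w_k\,\partial f/\partial p$ for the penalized actor and $e_k=0$ for the plain actor, so that $|e_k|\le C$. Put

$$b_k=\Delta_s(x_k)-\tau_kz_k-e_k,\qquad q_k=1+\tau_k|z_k|,\qquad I_k=y_{k+1}-y_k.$$

All lemmas are proved in Appendix D.

**Lemma 1.** *Surely, $e^{|z_k|}+|y_k|\le C(1+T_k)$. If $\alpha_kq_k\le1$, then*

$$|\mathbb E_kI_k-\alpha_kb_k|\le C\alpha_k^2q_k^2,\qquad|I_k|\le C\alpha_kq_k(1+|y_k|),\qquad\mathbb E_kI_k^2\le C\alpha_k^2q_k^2(1+|y_k|).$$

**Lemma 2.** *Given $\eta\in(0,1)$ and $Q\ge1$, there is $c'>0$ such that the following holds for each fixed $m$, $B\ge1$ and $\bar\alpha\le c'$. With probability at least $1-2e^{-c'/\bar\alpha}$,*

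$$\Big|y_k-y_m-\sum_{i=m}^{k-1}\alpha_ib_i\Big|\le\eta B\tag{6}$$

*for every $k\ge m$ such that $|y_m|\le B$, $T_k-T_m\le B$, and $\alpha_i\le\bar\alpha$, $q_i\le Q$ for $m\le i<k$.*

**Lemma 3.** *Let $\nu\ge m$ be a stopping time. Suppose that for $m\le k<\nu$ we have $y_k>1$, $\Delta_s(x_k)=-1$, $e_k=0$, and $\alpha_kq_k$ below a sufficiently small constant. Then $\mathbb E[T_\nu-T_m]\le2\,\mathbb E|y_m|$. The same holds with the signs of $y$ and $\Delta_s$ reversed.*

**Lemma 4.** *Let $Z_k$ be adapted, and mark some steps using only the past. Suppose that on marked steps*

$$|Z_{k+1}-Z_k|\le\iota_k\le\bar\iota,\qquad\mathbb E_k[Z_{k+1}-Z_k]\le-\sigma\iota_k,$$

*where $\iota_k$ is determined by the past and $\sigma\in(0,1]$. Then $Z$ rises by $u$ during a run of marked steps starting at a given time with probability at most $e^{-\sigma u/\bar\iota}$.*

The last two lemmas concern a general MDP under Assumptions 1–2. The updates keep both actors in the subspace $\mathcal U=\{\theta:\sum_a\theta(s,a)=0\text{ for all }s\}$. We write $f(x,\theta)$ and $J_\tau(x,\theta)$ for the values at $\pi_\theta$.

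**Lemma 5.** *Under the schedule of Theorem 2 there is a constant $M\ge1$ such that, for either actor, every $\eta>0$, $K\ge2$ and $k\le K$,*

$$\mathbb P\Big(\min_{s,a}\theta_k(s,a)<-M/\tau_K-\eta\log K\Big)\le C_\eta K^{-2}.$$

**Lemma 6.** *Let $\tau,w\in(0,1]$.*

*(a) $J_\tau$ and $V_\tau^{x,\pi_\theta}$ have bounded, Lipschitz first and second derivatives in $(x,\theta,\tau)$.*

*(b) $\|\nabla\Phi_\tau\|$, $|\partial_\tau\Phi_\tau|$ and the Lipschitz constant of $\nabla\Phi_\tau$ are at most $e^{C/\tau}$.*

*(c) Let $\Theta\ge1/\tau$, and let $\theta,\theta^{\mathcal L}\in\mathcal U$ have all entries at least $-\Theta$. Put*

$$
\begin{gathered}
g=\nabla_\theta J_\tau(x,\theta),\qquad g^{\mathcal L}=\nabla_\theta(J_\tau-wf)(x,\theta^{\mathcal L}),\\
\bar D=\nabla_xf(x,\theta^{\mathcal L})+\tfrac1w\big(\nabla_xJ_\tau(x,\theta)-\nabla_xJ_\tau(x,\theta^{\mathcal L})\big).
\end{gathered}
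$$

*Then $\|\bar D-\nabla\Phi_\tau(x)\|\le e^{C\Theta}\big(w+(\|g\|+\|g^{\mathcal L}\|)/w\big)$.*

## B Proof of Theorems

### B.1 Proof of Theorem 1

Throughout, $y_k$ refers to the penalized actor. Let $K=\lfloor e^{c_0/\delta}\rfloor$ for a small absolute constant $c_0\le1/400$, let $m_0=\lceil\delta^{-4}\rceil$, and take $\delta$ small. For $m_0\le k\le K$, (2) and Lemma 1 give

$$\alpha_k\le\delta^2,\qquad\|z_k\|_\infty\le c_0/\delta+C,\qquad\alpha_kq_k\le C\delta.\tag{7}$$

**Order of the gates.** Each leader step has length at most $C\delta+\frac25<1$. Let $k_j$ be the first time with $x_k\in G_j$ and $\chi_j(\pi_k^{\mathcal L})>0$. By (5), $x_k\le20j$ for $k\le k_j$. Also, once the leader has entered $G_j$, it never returns to the left of $G_j$. The finite $k_j$ therefore increase with $j$, and

$$\Delta(x_k)\in[\Delta^j,\Delta^{j+1}]\qquad\text{for }k_j\le k\le k_{j+1}.\tag{8}$$

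Since $\Phi'=-\delta$ on $(-\infty,20N]$, it suffices to prove $\mathbb P(k_N>K)\ge\frac12$.

**The first gate forces a small weight.** In this step $y_k$ denotes the first coordinate. We show that, outside an event of probability $\frac14$,

$$k_0\le K\quad\Longrightarrow\quad\tau_{k_0}<10\delta.\tag{9}$$

While $x_k\le-15$, the leader advances by exactly $\delta\zeta_k$. By (2), it stays in this region as long as $T_k\le(D-1)\delta^{-2}$. Since $T_{m_0}\le4\delta^{-2}$, we have $k_0>m_0$.

Let $\nu$ be the first $k\ge m_0$ with $y_k\le1$, or $x_k>-15$, or $k=K$. Lemmas 1 and 3 give $\mathbb E[T_\nu-T_{m_0}]\le C\delta^{-2}$. By Markov's inequality, for large $D$,

$$\mathbb P(x_\nu>-15)\le C/(D-5)\le\tfrac18.$$

Mark step $k$ if $m_0\le k<k_0$, $\tau_k\ge10\delta$ and $1<y_k\le3$. On a marked step, $z_k>\frac15$, $\Delta_1(x_k)\le\delta$ and $e_k=0$, so $b_k\le-\delta$. Lemma 1 then gives $|I_k|\le C\alpha_k$ and $\mathbb E_kI_k\le-\delta\alpha_k/2$.

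By Lemma 4, a marked run from a given time raises $y$ by one with probability at most $e^{-c_1/\delta}$, where $c_1$ is absolute. Take $c_0\le c_1/2$. Then with probability at least $\frac78$, no such rise starts at or before time $K$.

Suppose that neither exceptional event occurs, but $k_0\le K$ and $\tau_{k_0}\ge10\delta$. Then $\nu<k_0$, $y_\nu\le1$ and $y_{k_0}>3$. By monotonicity, all earlier weights are at least $10\delta$. By (7) and Lemma 1, a single step from $y\le1$ ends at $y\le2$. The passage from $1$ to $3$ thus contains a marked run that rises by one. This contradiction proves (9).

**Each later gate doubles the stored preference.** Apply Lemma 2 with $\eta=\frac1{64}$, $Q=2$ and $\bar\alpha=\delta^2$. We apply it to both states, every $m\in[m_0,K]$ and every power of two $B\le CK$. The total failure probability is at most $CK(\log K)e^{-c'/\delta^2}\le\frac18$. Assume that these bounds and (9) hold, and suppose that $k_N\le K$.

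For $k_0\le k\le K$, (7) and (9) give $\tau_k\|z_k\|_\infty\le11c_0$. Also $\|e_k\|_\infty\le C\delta$. Let $\xi_j=u_j+3u_{j-1}$, so $\|\xi_j\|_1=4$. Since $u_{j+1}=-u_{j-1}$, for $1\le j<N$ we have

$$\langle\xi_j,\Delta^j\rangle=\tfrac{13}4,\qquad\langle\xi_j,\Delta^{j+1}\rangle=\tfrac14.$$

By (8), for $k_j\le k<k_{j+1}$,

$$\langle\xi_j,b_k\rangle\ge\tfrac14-4(11c_0+C\delta)\ge\tfrac18.$$

Put $Y_j=\langle\xi_j,y_{k_j}\rangle$ and $T=T_{k_{j+1}}-T_{k_j}$. Since $\chi_j>0$ at time $k_j$, we have $Y_j\ge\max\{12,\|y_{k_j}\|_\infty\}$. Use (6) with $m=k_j$ and the power of two $B\in[Y_j+T,2(Y_j+T))$. This gives

$$\langle\xi_j,y_{k_{j+1}}\rangle\ge Y_j+\tfrac18T-\tfrac18(Y_j+T)=\tfrac78Y_j.$$

At time $k_{j+1}$ we have $\langle u_{j+1},y\rangle=-\langle u_{j-1},y\rangle>0$. Therefore

$$Y_{j+1}\ge3\langle u_j,y_{k_{j+1}}\rangle\ge3\langle\xi_j,y_{k_{j+1}}\rangle\ge2Y_j.$$

Hence $Y_N\ge2^{1/\delta}$. Lemma 1 gives $Y_N\le Ce^{c_0/\delta}$, a contradiction for small $\delta$. So $k_N>K$ with probability at least $\frac58$. ∎

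### B.2 Proof of Theorem 2

We bound the critic errors and actor gradients on each block $[m,2m)$, $m\ge1$, and then sum a descent inequality for the leader. Since $0\le R_k\le C-\log\pi_k(a_k|s_k)$, we have

$$\mathbb E_ke^{R_k/2}\le C,\tag{10}$$

and likewise for $\bar R_k$. The actor and critic directions therefore have bounded second moments. Also $d^\pi(s)\ge(1-\gamma)\rho_{\min}$ for every policy.

**Critics.** For either actor, let $V_k$ be its true regularized value at iteration $k$, and let $\varepsilon_k=\|\hat V_k-V_k\|^2\le C$. The mean critic direction is $-\operatorname{diag}(d^\pi)(I-\gamma P^\pi)(\hat V_k-V_k)$. Using $2v_sv_{s'}\le v_s^2+v_{s'}^2$ and $\gamma(d^\pi)^\top P^\pi\le(d^\pi)^\top$, we get

$$v^\top\operatorname{diag}(d^\pi)(I-\gamma P^\pi)v\ge\tfrac{1-\gamma}2\sum_sd^\pi(s)v_s^2\ge c\|v\|^2.$$

Projection is non-expansive, so $\mathbb E_k\|\hat V_{k+1}-V_k\|^2\le(1-c\beta_k)\varepsilon_k+C\beta_k^2$.

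By Lemma 6(a), the change in $(x,\theta)$ moves $V_k$ by mean square at most $C\alpha_k^2$. The change in $\tau$ moves it by at most $C(\tau_k-\tau_{k+1})$. Young's inequality gives

$$\mathbb E\varepsilon_{k+1}\le(1-c\beta_k/2)\,\mathbb E\varepsilon_k+C\big(\beta_k^2+\alpha_k^2/\beta_k+\tau_k-\tau_{k+1}\big).$$

Summing over the block gives $\sum\beta_k\mathbb E\varepsilon_k\le Cm^{1/3}$, and hence $\sum\alpha_k\mathbb E\varepsilon_k\le Cm^{1/6}$.

**Actors.** Let $g_k,g_k^{\mathcal L},\bar D_k$ be the quantities of Lemma 6(c) at iteration $k$. The function

$$J_\tau(x,\theta)-w\big(f(x,\theta)-f(x,0)\big)$$

is bounded, smooth in $\theta$ and Lipschitz in $(x,\tau,w)$. Let $\Psi_k$ be its value for the penalized actor. That actor's mean direction is $g_k^{\mathcal L}+O(\sqrt{\varepsilon_k})$, so

$$\tfrac{\alpha_k}2\mathbb E\|g_k^{\mathcal L}\|^2\le\mathbb E[\Psi_{k+1}-\Psi_k]+C\Big(\alpha_k\mathbb E\varepsilon_k+\alpha_k^2+\tfrac{\zeta_k}{w_k}+\tau_k-\tau_{k+1}+w_k-w_{k+1}\Big).$$

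The right side sums to at most $Cm^{1/5}$ on the block. The same argument with $J_\tau$ alone treats $g_k$. Since $\zeta_k/w_k^2=\alpha_k(k+1)^{-1/5}$, summing over dyadic blocks gives

$$\sum_{k<K}\frac{\zeta_k}{w_k^2}\,\mathbb E\big[\|g_k\|^2+\|g_k^{\mathcal L}\|^2\big]\le C\log K.\tag{11}$$

**Leader.** The leader's direction has mean $\bar D_k$ and norm at most $C/w_k$. By Lemma 6(b), for $k<K$,

$$
\begin{aligned}
\tfrac{\zeta_k}2\mathbb E\|\nabla\Phi_{\tau_k}(x_k)\|^2\le{}&\mathbb E[\Phi_{\tau_k}(x_k)-\Phi_{\tau_{k+1}}(x_{k+1})]+\tfrac{\zeta_k}2\mathbb E\|\bar D_k-\nabla\Phi_{\tau_k}(x_k)\|^2\\
&+e^{C/\tau_K}\big(\zeta_k^2/w_k^2+\tau_k-\tau_{k+1}\big).
\end{aligned}
$$

Set $\Theta=M/\tau_K+\eta\log K$. When all logits are at least $-\Theta$, we apply Lemma 6(c). Otherwise we bound the error by $e^{C\Theta}/w_k$ and apply Lemma 5. This gives

$$\mathbb E\|\bar D_k-\nabla\Phi_{\tau_k}(x_k)\|^2\le e^{C\Theta}\Big(w_k^2+w_k^{-2}\big(\mathbb E\|g_k\|^2+\mathbb E\|g_k^{\mathcal L}\|^2+C_\eta K^{-2}\big)\Big).$$

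The series $\sum\zeta_kw_k^2$ and $\sum\zeta_k^2/w_k^2$ converge. Together with (11) and Assumption 2, this yields

$$\sum_{k<K}\zeta_k\mathbb E\|\nabla\Phi_{\tau_k}(x_k)\|^2\le C_\eta\,e^{CM/\tau_K}K^{C\eta}\log K,$$

where $C$ does not depend on $\eta$. Choose $\eta=1/(40C)$ and use $\sum_{K/2\le k<K}\zeta_k\ge K^{1/10}/3$ to obtain (3).

For the logarithmic schedule, the right side of (3) is $O(K^{-1/40})$. Assumption 3 adds $O(\tau_k^2)=O(1/\log^2K)$ for $k\ge K/2$. ∎

### B.3 Proof of Theorem 3

Write $y_k$ and $y_k^{\mathcal L}$ for the two actors. Put

$$\omega_k=\alpha_k/\zeta_k,\qquad v_k=y_k/\omega_k,\qquad v_k^{\mathcal L}=y_k^{\mathcal L}/\omega_k,\qquad U(m,k)=\sum_{i=m}^{k-1}\zeta_i.$$

We call $U(m,k)$ the duration of $[m,k]$. We choose $\eta\le\mu/2$ small, then $m_0$ large, then $X$ large.

A *window* is an interval $[m,k]$ with $m\ge m_0$ and duration at most $5$. Since $c_\zeta<1$, we have $k/m\to1$ uniformly over windows as $m_0\to\infty$. Lemma 1 and (4) give $q_k\le C$ for all $k$.

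We first establish three estimates. Each fails from a given starting time $m$ with probability at most $Ce^{-c_\eta m^{c}}$. For large $m_0$, they and their mirror images therefore hold for all $m\ge m_0$ with probability at least $0.995$.

**Estimate 1: accumulation.** Apply Lemma 2 with $B=20\omega_m$ and tolerance $\eta/40$. For either actor and every window with $|v_m|\le20$,

$$\Big|v_k-v_m-\sum_{i=m}^{k-1}\zeta_ib_i\Big|\le\eta.$$

On such a window $|v_i|\le C$, so $|z_i|\le\log\omega_i+C$. By (4) and $e_i=O(w_i)$, we get $b_i\ge\Delta(x_i)-\kappa$.

By Lemma 1, a single step from $v>20$ ends at $v\ge19$. If $v_m>20$, we can thus apply the bound from the first time that $v\le20$. For every window with $v_m\ge-1$, it follows that

$$v_k\ge\min\{v_m,19\}-2U(m,k)-\eta.\tag{12}$$

If moreover $\Delta(x_i)\ge\kappa+\mu$ for $m\le i<k$, it follows that $v_k\ge\min\{v_m+\mu U(m,k),19\}-\eta$.

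Cut a longer interval into windows of duration in $[1,2]$ and one shorter remainder. Since $\eta\le\mu/2$, induction gives

$$v_k\ge\min\{v_m+\tfrac\mu2U(m,k),\,18\}-\eta\tag{13}$$

on every interval with $m\ge m_0$, $v_m\ge-1$ and $\Delta(x_i)\ge\kappa+\mu$ for $m\le i<k$.

**Estimate 2: disagreement blocks the leader.** Mark step $i$ if $x_i$ has $t\in[3,4]$ and $|n|\le r_0$, while $y_i^{\mathcal L}\ge1$ and $y_i\le0$. On such a step, $t$ changes by

$$\zeta_i+\frac{\zeta_i}{2w_i}|\partial_t\Delta|\,(a_i-\bar a_i).$$

Here $\mathbb E_i[a_i-\bar a_i]\le-c$ and $w_i\to0$. The change thus has size at most $C\zeta_i/w_i$ and mean at most $-c\zeta_i/w_i$. By Lemma 4, a marked run from time $m$ does not advance $t$ by $\frac12$, except with probability $e^{-cw_m/\zeta_m}$.

**Estimate 3: agreement suppresses the penalty term.** When $\min\{v_i,v_i^{\mathcal L}\}\ge1$, the sampled actions differ with conditional probability at most $C/\omega_i$. On a window, consider the sum

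$$\sum_i\frac{\zeta_i}{w_i}\,\mathbf 1\big\{a_i\ne\bar a_i,\ \min\{v_i,v_i^{\mathcal L}\}\ge1\big\}.$$

Its terms are at most $\zeta_m/w_m$. Their conditional means total at most $C/(w_m\omega_m)$, which tends to zero because $c_\zeta>c_\alpha+c_w$. By Freedman's inequality, the sum is at most $\eta$, except with probability $2e^{-c\eta w_m/\zeta_m}$.

**One half of the loop.** Assume the three estimates. Call $m\ge m_0$ a *start* if $x_m$ has $t\le r_0/4$ and $|n|\le r_0/4$, and $y_m^{\mathcal L}\ge-1$. We claim that after a start, the leader stays within $r_0$ of $\Gamma$ until the mirror image of a start occurs.

Let $m'$ be the first later time at which the leader leaves the strip $\{t\le\ell+5,\ |n|\le r_0/2\}$. If $m'=\infty$, the claim holds. Otherwise, $\Delta\ge\kappa+\mu$ before $m'$. By (13), $y_k^{\mathcal L}\ge1$ for all $k\le m'$ with $U(m,k)\ge6\eta/\mu$.

During the initial duration $6\eta/\mu$ the reward is locally constant, and the leader moves at most $C(\eta+\zeta_{m_0})\le r_0/4$. Afterwards, up to time $m'$, its steps are horizontal and shorter than $\frac12$. It therefore leaves the strip through the end $t=\ell+5$.

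On the way, the leader crosses $[3,4]$. By Estimate 2, the plain actor has $y_i>0$ at some step of this crossing. The leader later crosses $[5,\ell+5]$ at unit speed, which takes duration at least $\ell-1=40/\mu$. Apply (13) from time $i$ for the plain actor, and from time $m$ for the penalized actor. This gives $v_{m'},v_{m'}^{\mathcal L}\ge17$.

Let $m''$ be the first time with $U(m',m'')\ge4$. By (12), both actors have $v\ge1$ on $[m',m'']$. There the leader performs gradient descent on $f_+$, with perturbations of total norm at most $C\eta$ by Estimate 3. By the discrete Grönwall inequality, it stays within $C(\eta+\zeta_{m_0})\le r_0/8$ of the flow line from $x_{m'}$. Property (P) then gives $\|x_{m''}+P\|\le r_0/4$.

From then on, $x_{k+1}+P=(1-20\zeta_k)(x_k+P)$ as long as $y_k^{\mathcal L}\ge1$. The first time this condition fails, if there is one, is a mirror start. This proves the claim.

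By symmetry and induction, after one start the leader stays within $r_0$ of $\Gamma\cup-\Gamma$ forever. On this set $\|\nabla\Phi\|\ge1$.

**The first start.** From $(X,0)$, the leader moves along $\Gamma$ at unit speed while $t\le-1$. Let $\nu$ be the first $k\ge m_0$ with $y_k^{\mathcal L}\ge-1$ or $t>-1$. Lemmas 1 and 3 give $\mathbb E[T_\nu-T_{m_0}]\le Cm_0$. If $t>-1$ at time $\nu$, then

$$T_\nu-T_{m_0}\ge U(m_0,\nu)\ge X-\ell-21-m_0.$$

For large $X$, this has probability at most $0.005$. Otherwise $\nu$ is a start. ∎

## C Proof of Proposition 1

Take $\tau=0$ and $w=1$. After each reset, run $\lceil8/(\epsilon\delta)\rceil$ iterations with $\alpha=\epsilon$ and $\zeta=0$. Then take one leader step with $\zeta=1$. This schedule satisfies (2).

Suppose that $x$ lies on plateau $j\ge0$, and let $u\in\{u_j,u_{j-1}\}$. Since $f$ is non-increasing in $\langle u,y\rangle$, we have $\langle u,b_k\rangle\ge\delta$. By Lemma 1, $\langle u,y\rangle$ grows by at least $\epsilon\delta/2$ per iteration. Hence $\chi_j=1$ at the leader step. The penalty term vanishes because the reward is constant on the plateau.

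Elsewhere $f$ does not depend on the policy. The two noise-free actors then coincide, and the penalty term again vanishes.

Every leader step is therefore $x\leftarrow x-\Phi'(x)$. Until $|\Phi'|^2\le\epsilon$, each such step advances by at least $\sqrt\epsilon$, within an interval of length $O(\epsilon^{-1/2})$. This takes $O(1/\epsilon)$ leader steps and $O(\epsilon^{-5/2})$ iterations. ∎

## D Proof of Supporting Results

### D.1 Proof of Lemma 1

We drop the index $k$. The sampled part of the increment of $z$ is

- $2\alpha(1-p)R^+$ with probability $p/|\mathcal S|$,
- $-2\alpha pR^-$ with probability $(1-p)/|\mathcal S|$,

and zero otherwise. Here $R^\pm\ge0$ are the targets of the two actions. The penalty adds $-2\alpha p(1-p)e/|\mathcal S|$.

By symmetry, assume $z\ge0$. Then $R^+\le C$ and $R^-\le C+\tau z$, so the next logit $z'$ satisfies

$$(1-2\alpha\tau)z-C\alpha\le z'\le z+C\alpha e^{-z}.$$

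For $\alpha\le\frac12$, this gives $e^{|z'|}\le\max\{e^{|z|}+C\alpha,\,C\}$. Only boundedly many initial steps can have $\alpha>\frac12$, and on them $|z'|\le|z|+C$. This proves the first claim.

The next state does not depend on the action, so $\mathbb E R^+-\mathbb ER^-=\Delta_s-\tau z$ for every critic. Also,

$$\psi'(z)=\frac{|\mathcal S|}{2p(1-p)}\le C(1+|y|).$$

It follows that

$$\psi'(z)\,\mathbb E[z'-z]=\alpha b,\qquad|z'-z|\le C\alpha q,\qquad\mathbb E(z'-z)^2\le C\alpha^2q^2/\psi'(z).$$

If $\alpha q\le1$, then $|\psi''|\le\psi'\le C\psi'(z)$ between $z$ and $z'$. Taylor's theorem gives the three bounds.

We used only the range, the mean and a second-moment bound of $z'-z$. Averaging preserves all three, which justifies Remark 1. ∎

### D.2 Proof of Lemma 2

Work on the event $|y_m|\le B$. Stop at the first $i\ge m$ at which (6) fails, or $\alpha_i>\bar\alpha$, or $q_i>Q$, or $T_{i+1}-T_m>B$. Before this time, $|b_i|\le C$, and hence $|y_i|\le CB$.

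By Lemma 1, the stopped sum of $|\mathbb E_iI_i-\alpha_ib_i|$ is at most $C\bar\alpha B\le\eta B/2$. The stopped martingale $\sum(I_i-\mathbb E_iI_i)$ has increments at most $C\bar\alpha B$ and total conditional variance at most $C\bar\alpha B^2$. A first violation of (6) under the stated conditions forces this martingale to reach $\eta B/2$ in absolute value. Freedman's inequality completes the proof. ∎

### D.3 Proof of Lemmas 3 and 4

In Lemma 3, $b_k=-q_k$ for $m\le k<\nu$. Lemma 1 gives $\mathbb E_kI_k\le-\alpha_k/2$ and $y_{k+1}\ge0$. Thus $\max\{y_{k\wedge\nu},0\}+\frac12T_{k\wedge\nu}$ is a supermartingale for $k\ge m$. Monotone convergence gives the claim.

In Lemma 4, let $\lambda=\sigma/\bar\iota$. Since $e^a\le1+a+a^2$ for $|a|\le1$, each marked step satisfies

$$\mathbb E_ke^{\lambda(Z_{k+1}-Z_k)}\le1-\lambda\sigma\iota_k+\lambda^2\iota_k^2\le1.$$

Stop at the first unmarked step and apply the maximal inequality for nonnegative supermartingales. ∎

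### D.4 Proof of Lemma 5

Fix $(s,a)$, and write $\vartheta_k=\theta_k(s,a)$ and $p=\pi_k(a|s)$. Some logit at $s$ is nonnegative, so $p\le e^{\vartheta_k}$. Let $E$ be the event that $(s,a)$ is sampled. Its conditional probability lies in $[cp,p]$. The $(s,a)$ entry of $\widetilde\nabla_\theta f$ has size at most $2Lp$, so

$$\vartheta_{k+1}-\vartheta_k\ge\alpha_k\big(R_k\mathbf 1_E-p(R_k+2L)\big).$$

Suppose that $\vartheta_k\le-M/\tau_k$. Then $R_k\ge M$ on $E$, so the increment is at least $\alpha_kW$, where

$$W=M\mathbf 1_E-p(R_k+2L).$$

By (10), we can fix $M$ so that $\mathbb E_kW\ge p$. On $E$, $|W|\le C$ because $p\log(1/p)\le1$. Off $E$, $|W|=p(R_k+2L)$. Hence (10) gives $\mathbb E_k[W^2e^{|W|/4}]\le Cp$. By Taylor's theorem, $\mathbb E_ke^{-uW}\le1$ for $0\le u\le u_0$, where $u_0\le\frac14$ is a constant.

Put $\lambda=3/\eta$ and suppose that $\lambda\alpha_k\le u_0$. In the case just treated, $\mathbb E_ke^{-\lambda\vartheta_{k+1}}\le e^{-\lambda\vartheta_k}$. In the other case, (10) gives $\mathbb E_ke^{-\lambda\vartheta_{k+1}}\le Ce^{\lambda M/\tau_k}$.

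During the finitely many earlier steps, $\|\theta_{k+1}\|_\infty\le C(1+\|\theta_k\|_\infty)$ surely. Therefore $\mathbb Ee^{-\lambda\vartheta_k}\le C_\eta Ke^{\lambda M/\tau_K}$ for $k\le K$. Markov's inequality and a union bound over $(s,a)$ finish the proof. ∎

### D.5 Proof of Lemma 6

**(a)** The softmax probabilities and their entropies have bounded derivatives of every order in $\theta$. The same holds for $(I-\gamma P^{\pi_\theta})^{-1}$. The value is linear in $(r_x,\tau)$, so Assumption 2 gives the claim.

**(b)** Abbreviate $V^\pi=V_\tau^{x,\pi}$. Let $Q^\pi=r_x+\gamma\mathcal PV^\pi$ and $A^\pi=Q^\pi-\tau\log\pi-V^\pi$. We use two standard facts.

- The gradient is $\partial J_\tau/\partial\theta(s,a)=d^\pi(s)\pi(a|s)A^\pi(s,a)$ (Mei et al., 2020, Lemma 10).
- The operator $\mathcal TV=\tau\log\sum_a\exp((r_x+\gamma\mathcal PV)/\tau)$ is a $\gamma$-contraction in the maximum norm. Its fixed point is the optimal value $V^\star$, and $\tau\log\pi_\tau^\star=Q^\star-V^\star$ (Nachum et al., 2017).

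Since $\mathcal TV^\pi-V^\pi=\tau\log\sum_a\pi\,e^{A^\pi/\tau}$, we have $\|V^\pi-V^\star\|_\infty\le\|A^\pi\|_\infty/(1-\gamma)$. Consequently,

$$\tau\|\log\pi-\log\pi_\tau^\star\|_\infty\le2\|A^\pi\|_\infty/(1-\gamma).$$

Let $\theta^\star\in\mathcal U$ represent $\pi_\tau^\star(x)$. For $\theta\in\mathcal U$, the gradient formula gives

$$\|\theta-\theta^\star\|\le\frac{C}{\tau\min_{s,a}\pi_\theta(a|s)}\,\|\nabla_\theta J_\tau(x,\theta)\|.\tag{14}$$

Let $\mathsf H$ be the Hessian of $J_\tau(x,\cdot)$ at $\theta^\star$, restricted to $\mathcal U$. Letting $\theta\to\theta^\star$ in (14), and using $\pi_\tau^\star\ge e^{-B_V/\tau}$, shows that $\|\mathsf H^{-1}\|\le e^{C/\tau}$.

By the implicit function theorem, the derivatives of $\theta^\star$ in $x$ and $\tau$ are at most $e^{C/\tau}$, and

$$\nabla\Phi_\tau(x)=\nabla_xf-\nabla^2_{x\theta}J_\tau\,\mathsf H^{-1}\nabla_\theta f\qquad\text{at }(x,\theta^\star).\tag{15}$$

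Every factor in (15) is bounded by $e^{C/\tau}$ and is $e^{C/\tau}$-Lipschitz in $x$. This proves (b).

**(c)** Let $\Lambda$ denote any quantity of the form $e^{C\Theta}$. Put $G=\|g\|+\|g^{\mathcal L}\|\le C$ and $u=\theta^{\mathcal L}-\theta^\star$. The logits lie in $[-\Theta,|\mathcal A|\Theta]$, so all action probabilities are at least $1/\Lambda$. By (14),

$$\|\theta-\theta^\star\|\le\Lambda G,\qquad\|u\|\le\Lambda(w+G).$$

Taylor expansion at $\theta^\star$, using (a), gives

$$
\begin{aligned}
\mathsf Hu&=w\nabla_\theta f(x,\theta^\star)+O\big(\Lambda(w^2+G)\big),\\
\nabla_xJ_\tau(x,\theta)-\nabla_xJ_\tau(x,\theta^{\mathcal L})&=-\nabla^2_{x\theta}J_\tau(x,\theta^\star)\,u+O\big(\Lambda(w^2+G)\big),\\
\nabla_xf(x,\theta^{\mathcal L})&=\nabla_xf(x,\theta^\star)+O\big(\Lambda(w+G)\big).
\end{aligned}
$$

Solve the first equation for $u$, substitute into the second, and divide by $w$. Adding the third equation and comparing with (15) proves (c). ∎
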